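\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DD}{\mathbb D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\numberwithin{equation}{section}

\title{Forward Regression on Exponential Smoothers: Global Guarantees for ARMA and State-Space Fitting without Eigenvalue Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward regression is recommended for strongly collinear predictors, yet the theory that compares it with best subset selection excludes strong collinearity through eigenvalue conditions. We remove these conditions for the exponential smoothers of a time series, a design in which correlations come arbitrarily close to one and best subset selection is the nonconvex problem of fitting an ARMA or state-space model. We prove that $m$ steps of Gram--Schmidt forward regression recover a fraction $1-e^{-cm/k^2}$ of the $R^2$ of the globally best model of order $k$, where $c$ is an absolute constant. We also prove that $O(k\log^2(ed\kappa/\epsilon))$ steps come within $\epsilon$ of its Gaussian log-likelihood, where $d$ is the number of series and $\kappa$ is the dynamic range of the spectrum. Neither result assumes a correct model, and both apply to every data set. They follow from a one-step inequality of optimal order, which also gives a computable certificate at each point of the path. Normalization by the orthogonalized predictors is essential: in a model with two relevant predictors, forward regression converges geometrically, whereas the orthogonal greedy algorithm converges at most polynomially.
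\end{abstract}

\section{Introduction}

Many forecasting problems are treated as regressions
\begin{equation}\label{model}
y_t=\sum_{j=1}^p\beta_jx_{tj}+\varepsilon_t,\qquad t=1,\dots,n,
\end{equation}
in which a few predictors must be found among a very large number of nearly redundant ones. For this situation \citet{CGJT} advocate Gram--Schmidt forward regression (GSFR). It differs from the orthogonal greedy algorithm (OGA) of \citet{IL} in one respect. The covariance between a candidate and the residual is divided by the norm of the orthogonalized candidate, and not by its original norm. \citet{CGJT} argue through examples that this matters under strong collinearity. Their theorems, however, bound the sparse eigenvalues of the design away from zero, and they give GSFR the same rate as OGA. This leaves open whether the normalization can make collinearity harmless in a problem of real interest.

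Other comparisons of forward regression with the best model of size $k$ have the same limitation \citep{Nat,Wang,DK,Koz}. Typically, $m$ steps are shown to recover a fraction $1-e^{-\lambda_{\min}m/k}$ of the best $R^2$, where $\lambda_{\min}$ is a sparse eigenvalue of the correlation matrix. For general designs such dependence appears unavoidable. Under a complexity hypothesis, no polynomial-time method can make the model size grow like a power less than one of the restricted condition number \citep{LMW}. Bounds that avoid eigenvalues give the slow rate $m^{-1}$ and require a bounded $\ell_1$-norm \citep{BCDD,BK}. A fast rate without eigenvalue conditions must therefore come from the structure of the design.

We study the design formed by all exponential smoothers of a $d$-variate series,
\begin{equation}\label{smoother}
x_t(a)=y_{t-1}+ay_{t-2}+a^2y_{t-3}+\cdots,\qquad a\in\DD=\{a\in\mathbb C:|a|<1\}.
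\end{equation}
We call $a$ the pole of the smoother. Nearby poles give almost identical predictors, so $\lambda_{\min}=0$ already for pairs. For $d=1$, choosing the best $k$ smoothers amounts to fitting an ARMA$(k,k)$ model. For $d>1$, choosing $k$ linear combinations $v^*x_t(a)$ amounts to fitting a state-space model of order $k$.

These are classical nonconvex problems. Regression and canonical correlation methods \citep{Aka,HR,TT} are justified asymptotically under a fixed true model. Exact global minimization leads to algebraic problems that grow rapidly in size \citep{VD}. Finite-sample guarantees typically assume a true model and either restrict its roots or have constants that depend on it \citep{HMR,RJR,TP,PE}. The closest procedure to ours is adaptive Fourier decomposition \citep{QW,Qian}, which is forward regression on the functions $(1-az)^{-1}$ in the unweighted Hardy space. Those papers prove the slow rate and point out the benefit of orthogonalizing before selecting.

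This paper makes three contributions. First, we show that at every point of the GSFR path, if some model of order $k$ would improve the fit, then a single smoother achieves a definite share of that improvement. For a scalar series and an improvement of constant size, the worst-case share is of exact order
\[
\frac1{k\min\{k,\log\kappa\}},
\]
where $\kappa$ is the ratio of the largest to the smallest value of the spectral density. Consequently GSFR converges geometrically to the value of the \emph{global} optimum of order $k$, or below it, in any dimension and on any data set. Second, we prove that OGA has no such property. It needs exponentially more steps than GSFR in a model with two relevant predictors. Third, we show that a penalized choice along the path estimates the conditional means of a state-space model at the parametric rate up to logarithms. Unit roots, noninvertible moving averages and nearly cancelling roots are all allowed.

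Two classical ideas enter the proofs. The invariance in Lemma~\ref{closure} is a Hilbert space form of Schur's algorithm, which \citet{DD} applied to prediction with prescribed poles. The bound in Lemma~\ref{pairing} is a Bernstein-type inequality for rational functions of the kind due to Peller, Semmes and Pekarskii, and we prove it by the Hankel operator method \citep[see][]{Pel}. That bound concerns a flat spectrum. The main new step is Lemma~\ref{core}, which passes to an arbitrary matrix spectrum at a cost that is logarithmic in $\kappa$, or independent of it.

Section~\ref{sec2} describes the procedures, Section~\ref{sec3} states the guarantees, and Section~\ref{sec4} gives the lower bounds. Section~\ref{sec5} concludes. All proofs are in the Appendix.

\section{Methodology}\label{sec2}

We first fix notation. Vectors and matrices may be complex, $^*$ is the conjugate transpose, and $\preceq$ is the positive semidefinite order. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For random vectors we write $\ip uv=E(uv^*)$, and for a scalar random variable $\|\xi\|^2=E|\xi|^2$. An integral with no stated measure is taken with respect to the uniform probability on the unit circle, and $|E|$ is the measure of a set $E$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

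Let $\{y_t\}$ be a $d$-variate, mean-zero, weakly stationary series. Its autocovariances and spectral measure are related by $\Gamma_l=\ip{y_{t+l}}{y_t}=\int\bar z^l\,dF(z)$, and $f$ is the density of the absolutely continuous part of $F$. Write $y=y_0$ and $x(a)=x_0(a)$. A \emph{state of order $k$} is a vector
\begin{equation}\label{state}
s=\sum_{l\ge0}A^lB\,y_{-1-l},
\end{equation}
where $A$ is $k\times k$ with spectral radius less than one and $B$ is $k\times d$. The error $y-\beta s$ has covariance $\int\Phi\,dF\,\Phi^*$, where
\begin{equation}\label{filter}
\Phi(z)=I-z\beta(I-zA)^{-1}B.
\end{equation}
We call such a $\Phi$ a \emph{filter of order $k$}. Let $\Sigma(s)$ be the residual covariance in the least squares regression of $y$ on $s$. Our benchmark is
\[
\ell_k=\inf_s\log\det\Sigma(s),\qquad R_*^2(k)=1-e^{\ell_k}/\det\Gamma_0,
\]
where the infimum is over all states of order $k$. Thus $\ell_k+d$ is the global infimum of the Gaussian (Whittle) criterion $\log\det\Omega+\tr(\Omega^{-1}\int\Phi\,dF\,\Phi^*)$ over covariance matrices $\Omega$ and filters of order $k$. For $d=1$ these filters are exactly the error filters of ARMA$(k,k)$ models with an invertible moving average part.

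\subsection{Orthogonal Greedy Algorithm}

Let $d=1$ and let $r$ be the residual of $y$ on the smoothers selected so far. OGA gives the pole $a$ the score $|\ip{x(a)}r|^2/\|x(a)\|^2$, adds a smoother with a high score, and refits by least squares. A supremum over $\DD$ need not be attained, so for both algorithms we allow any candidate whose score is at least half the supremum.

\subsection{A Motivating Example}

\begin{example}\label{ex1}
Let $\{\varepsilon_t\}$ be white noise with variance one, let $b=1/100$, and let $\{y_t\}$ be the stationary solution of $y_t=(b^2+\frac12)y_{t-2}+\varepsilon_t-b^2\varepsilon_{t-2}$. Equivalently,
\[
y_t=\frac{x_t(b)-x_t(-b)}{4b}+\varepsilon_t.
\]
\end{example}

This is Model \eqref{model} with two relevant and highly correlated predictors. To approximate their contrast quickly, a method must select poles close to those it already holds. OGA never does so, because its score vanishes at each selected pole and is small nearby. The norm of the orthogonalized predictor vanishes there too, and dividing by it removes the obstacle.

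\subsection{Gram--Schmidt Forward Regression}

Fix a set of poles $\cA\subseteq\DD$. The candidates are the variables $\xi=v^*x(a)$ with $a\in\cA$ and $v\in\mathbb C^d$. Let $\cV_m$ be the span of the first $m$ selected candidates, and let $^\perp$ denote the residual after projection on $\cV_m$. Put $r=y^\perp$ and $\Sigma_m=\ip rr$. The score of $\xi$ is its squared partial multiple correlation with $y$,
\begin{equation}\label{score}
\mu_m^2(\xi)=\frac{\ip{\xi^\perp}r\,\Sigma_m^{-1}\ip r{\xi^\perp}}{\|\xi^\perp\|^2},\qquad
\gamma_m=\sup_\xi\mu_m^2(\xi),
\end{equation}
with $\mu_m^2(\xi)=0$ if $\xi^\perp=0$. For $d=1$ this is the criterion of \citet{CGJT} without their adjustment term. For $d>1$ the best $v$ at a given pole is a leading canonical vector. Adding the selected candidate $\xi$ gives
\begin{equation}\label{update}
\det\Sigma_{m+1}=\{1-\mu_m^2(\xi)\}\det\Sigma_m\le(1-\gamma_m/2)\det\Sigma_m.
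\end{equation}
We write $R_m^2=1-\det\Sigma_m/\det\Gamma_0$. The selected variables form a state of order $m$ with diagonal $A$, so the output is itself a state-space model. For a real series, their real and imaginary parts form a real state of order $2m$ that fits at least as well.

\subsection{Sample Version and Model Size Selection}\label{sample}

GSFR uses only second moments. Given vectors $w_t$ that vanish outside $0\le t\le n$ and a ridge $\rho>0$, we run it with
\begin{equation}\label{samplecov}
\widehat\Gamma_l=n^{-1}\sum_tw_{t+l}w_t^*+\rho I\,1_{\{l=0\}}.
\end{equation}
These are the autocovariances of a stationary series with spectral density $\widehat f=n^{-1}w(z)w(z)^*+\rho I$, where $w(z)=\sum_tw_tz^t$. Every population result therefore applies to every data set. If $w_t$ is the observed series padded with zeros, the benchmark is the global optimum of the ridged sample Whittle criterion.

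For persistent series the two ends of the record need attention. We append an indicator for each end and apply a mild discount:
\begin{equation}\label{augment}
w_t=e^{-t/n}\bigl(y_t'1_{\{1\le t\le n\}},\ \sqrt n\,1_{\{t=0\}},\ \sqrt n\,1_{\{t=n\}}\bigr)'.
\end{equation}
With $\widehat\Sigma_m$ the residual covariances along a path of $K$ steps and $\nu>0$, the selected size is
\begin{equation}\label{size}
\widehat m=\arg\min_{0\le m\le K}\{\log\det\widehat\Sigma_m+2\nu m\}.
\end{equation}
Let $\widehat\Phi$ be the fitted filter at this size and let $\widehat u(z)=\widehat\Phi(z)w(z)$. The fitted value $\widehat y_t$ is $y_t$ minus $e^{t/n}$ times the first $d$ entries of $\widehat u_t$. It is the output of a recursion of order $\widehat m$ driven by $y_1,\dots,y_{t-1}$ from a fitted initial state.

\subsection{Implementation}

Put $\Theta(a)=\ip{x(a)}y=\sum_{l\ge0}a^l\Gamma_{-1-l}$. Since $x_1(a)=y+ax(a)$, stationarity gives
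\begin{equation}\label{gram}
(1-a\bar b)\ip{x(a)}{x(b)}=\Gamma_0+a\Theta(a)+\bar b\,\Theta(b)^*.
\end{equation}
For a finite $\cA$ with $p$ poles, the sample procedure is as follows.
\begin{enumerate}
\item[(1)] \textbf{Initialization:} Compute $\Theta(a)$ for $a\in\cA$ from \eqref{samplecov}.
\item[(2)] \textbf{Selection:} Maximize \eqref{score} by one eigenvalue computation per pole.
\item[(3)] \textbf{Orthogonalization:} Update the covariances of $r$ and the $x(a)^\perp$ by one Gram--Schmidt step, using \eqref{gram}. Repeat (2) and (3) until $K$ variables have been selected.
\item[(4)] \textbf{Model size:} Apply \eqref{size}.
\end{enumerate}
The cost is $O(npd^2+pKd^3+pK^2d)$ operations, counting $O(d^3)$ for each eigenvalue problem. No starting values are needed.

\section{Theoretical Properties}\label{sec3}

Our first two results are deterministic. They use the following assumptions.

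\begin{assumption}\label{A1}
The series has a spectral density with $\lambda I\preceq f\preceq\kappa\lambda I$ for some $\lambda>0$ and $\kappa<\infty$.
\end{assumption}

\begin{assumption}\label{A2}
For some $\Delta\in(0,1)$ and every $a$ with $|a|\le1-\Delta$, at least $K$ points of $\cA$ lie within distance $(1-|a|)/20$ of $a$.
\end{assumption}

Assumption~\ref{A1} always holds for \eqref{samplecov}. It does not limit collinearity: even for white noise, where $\kappa=1$, the correlation of $x(a)$ and $x(b)$ tends to one as $b\to a$. Assumption~\ref{A2} is under the user's control. It is met by a grid of $p=O(K/\Delta)$ poles, with $O(K2^i)$ of them at distance about $2^{-i}$ from the circle. For $\cA=\DD$ it holds for all $K$ and $\Delta$, so the results below then hold with $\Delta=0$.

Let $\Sigma(\cV_m,s)$ be the residual covariance of $y$ on $\cV_m$ and $s$ together, and define
\[
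G_m(k)=\log\det\Sigma_m-\inf_s\log\det\Sigma(\cV_m,s),
\]
with the infimum over states of order $k$. This is the most that any model of order $k$ can add to the current fit. The next theorem bounds it by what one smoother can add.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, the following hold for all $k\ge1$, $0\le m<K$ and $\epsilon\in(0,1]$:
\begin{enumerate}
\item[(a)] $\min\{G_m(k),k\}\le Ck^2(\gamma_m+\Delta)$;
\item[(b)] $G_m(k)\le Ck(\gamma_m+\Delta)\log(ed\kappa/\epsilon)+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
In a general collinear design, a small increment says nothing about the contribution of several variables together. Here it is a certificate, since GSFR computes $\gamma_m$. The certificate also covers each series separately. Because $\Sigma(\cV_m,s)\preceq\Sigma_m$, we have $\Sigma_m\preceq e^{G_m(k)}\Sigma(\cV_m,s)\preceq e^{G_m(k)}\Sigma(s)$ for every state $s$ of order $k$.
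\end{remark}

We next give the convergence rate of GSFR toward the global optimum.

\begin{theorem}\label{T2}
Under Assumptions \ref{A1} and \ref{A2}, the following hold for all $k\ge1$ and $m\le K$.
\begin{enumerate}
\item[(a)] $R_m^2\ge(1-e^{-cm/k^2})R_*^2(k)-Ck^2\Delta$.
\item[(b)] If $\epsilon\in(0,1]$, $L=\log(ed\kappa/\epsilon)$ and $m\ge CkL^2$, then
\[
\log\det\Sigma_m\le\ell_k+\epsilon+CkL\Delta.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The rate in (a) depends on no feature of the series, not even its dimension. Part (b) is nearly linear in $k$. On a data set, the Gaussian log-likelihood is $-n/2$ times the criterion. With $\epsilon$ and $kL\Delta$ of order $1/n$, GSFR therefore comes within a constant of the maximal Whittle log-likelihood of order $k$, in polynomially many operations, with a model of order $O(k\log^2(nd\kappa))$. One path serves all $k$. The competing model may have repeated poles, poles arbitrarily close to the circle, and arbitrarily large coefficients.
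\end{remark}

To obtain a statistical rate we now suppose that a model is correct.

\begin{assumption}\label{A3}
The real data satisfy $y_t=\beta s_t+\varepsilon_t$ and $s_{t+1}=As_t+By_t$ for $1\le t\le n$, where $s_t\in\mathbb R^k$ and the $\varepsilon_t$ are independent $N(0,\Omega)$. For a known $M\ge n$, the norms of $\beta,B,s_1,\Omega,\Omega^{-1}$ are at most $M$, and
\[
\max\{\|A^l\|,\|(A+B\beta)^l\|\}\le Me^{l/(2n)}\qquad\text{for all }l\ge0.
\]
\end{assumption}

The eigenvalues of $A$ and of $A+B\beta$ are the reciprocal moving average and autoregressive roots. Both may lie on the unit circle, and Jordan blocks of bounded size then require only $\log M=O(\log n)$. The assumption thus covers integrated, cointegrated and overdifferenced series, as well as deterministic trends and cycles. The representation need not be minimal or identifiable.

\begin{theorem}\label{T3}
There are absolute constants $C_1,C_2$ with the following property. Run the procedure of Section~\ref{sample} on \eqref{augment} with $K=n$, a grid satisfying Assumption~\ref{A2} with $\Delta=1/n$, and
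\[
\rho=M^{-C_1},\qquad\nu=C_2(d+\log n)(\log M)/n.
\]
If Assumption~\ref{A3} holds, $n\ge3$ and $k(d+\log n)(\log M)^3\le cn$, then with probability at least $1-1/n$,
\[
\widehat m\le Ck(\log M)^2\quad\text{and}\quad
\frac1n\sum_{t=1}^n\|\Omega^{-1/2}(\widehat y_t-\beta s_t)\|^2\le\frac{Ck(d+\log n)(\log M)^3}n.
\]
\end{theorem}

\begin{remark}
A filter of order $k$ has $2kd$ free parameters, so this is the parametric rate up to logarithms. The procedure does not use $k$. The loss is the in-sample error of the conditional means, which differs from the sequential regret studied by \citet{RJR} and \citet{TP}.
\end{remark}

\section{Worst-Case Examples}\label{sec4}

This section uses two exactly specified series to show that Theorem~\ref{T1} is sharp and that Theorem~\ref{T2} fails for OGA. In both, $d=1$ and $\cA=\DD$.

\begin{theorem}\label{T4}
For all $k\ge2$ and $\kappa\ge C$, there is a seasonal autoregression satisfying Assumption~\ref{A1} for which
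\[
G_0(k)\ge\frac1{100}\qquad\text{and}\qquad\gamma_0\le\frac C{k\min\{k,\log\kappa\}}.
\]
\end{theorem}

Conversely, Theorem~\ref{T1} with $\epsilon=1/200$ shows that $G_m(k)\ge1/100$ forces $\gamma_m\ge c/(k\min\{k,\log\kappa\})$. Hence neither the factor $k^2$ nor the factor $k\log\kappa$ can be reduced.

\begin{theorem}\label{T5}
In Example~\ref{ex1}, the residual variances after $m\ge1$ steps satisfy
\[
\Sigma_m^{\rm GSFR}-1\le8e^{-cm}\qquad\text{and}\qquad\Sigma_m^{\rm OGA}-1\ge(2m)^{-C}.
\]
\end{theorem}

To reach an excess variance $\epsilon$, GSFR thus needs $O(\log(1/\epsilon))$ predictors, while OGA needs a positive power of $1/\epsilon$. The two algorithms search the same set and refit in the same way, so the gap is due entirely to the denominator of the score.

\section{Conclusion}\label{sec5}

For the exponential smoothers of a time series, Gram--Schmidt normalization makes collinearity harmless. After any number of steps, the orthogonalized candidates are rescaled smoothers of another stationary series. GSFR ignores the rescaling, so each of its steps is the first step of a problem of the same kind. This gives a global guarantee for ARMA and state-space fitting in any dimension, and an exponential separation from OGA.

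The results have limits. The fitted order exceeds $k$, the constants have not been optimized, and we assume exact arithmetic and report no simulations. Theorem~\ref{T4} shows that the one-step inequality is sharp, but we do not know whether the iteration counts in Theorem~\ref{T2} are. An out-of-sample version of Theorem~\ref{T3} for GSFR also remains to be proved.

\appendix

\section{Proof of Theorem \ref{T1}}

\subsection{Supporting lemmas}

The first lemma reduces an arbitrary step of GSFR to a first step.

\begin{lemma}\label{closure}
Let Assumption~\ref{A1} hold, and let $a_1,\dots,a_m$ be the selected poles. There is a stationary series $\{e_t\}$ with $e_0=\Sigma_m^{-1/2}y^\perp$ and the following properties.
\begin{enumerate}
\item[(i)] If $s$ is a state of $\{y_t\}$ of order $k$, then $s^\perp$ is a state of $\{e_t\}$ of order $k$.
\item[(ii)] The smoothers $x^e(a)$ of $\{e_t\}$ satisfy $x(a)^\perp=D(a)x^e(a)$, where $D(a)$ is invertible for $a\notin\{a_1,\dots,a_m\}$.
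\item[(iii)] The density $f_e$ of the absolutely continuous part of its spectral measure satisfies $\int\tr f_e^{-1}\le4d\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the closed span of the entries of all $y_t$, and let $U$ be the unitary operator on $\mathcal H$ with $Uy_t=y_{t+1}$. Let $\mathcal Y$ be the span of the entries of $y$. For every filter, $\int\Phi f\Phi^*\succeq\lambda I$. Hence $\Sigma_m$ is invertible and $\dim(\cV_m+\mathcal Y)=\dim\cV_m+d$.

Let $\mathcal H_1$ and $\mathcal N$ be the orthogonal complements of $\cV_m$ and $\cV_m+\mathcal Y$. Since $Ux(a)=y+ax(a)$, we have $U\cV_m\subseteq\cV_m+\mathcal Y$, and so $U^{-1}\mathcal N\subseteq\mathcal H_1$. The spaces $\mathcal N$ and $U^{-1}\mathcal N$ have the same finite codimension in $\mathcal H$, so both have codimension $d$ in $\mathcal H_1$. There is therefore a unitary $U_1$ on $\mathcal H_1$ with $U_1^{-1}=U^{-1}$ on $\mathcal N$. Set $e_t=U_1^te_0$. The entries of $e_0$ are an orthonormal basis of $\mathcal H_1\ominus\mathcal N$.

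A state satisfies $Us=As+By$. For $h\in\mathcal N$,
\[
\ip{U_1s^\perp-As^\perp}h=\ip s{U^{-1}h}-A\ip sh=B\ip yh=0.
\]
Thus $U_1s^\perp=As^\perp+B_1e_0$ with $B_1=\ip s{e_{-1}}-A\ip s{e_0}$. Iterating gives $s^\perp=\sum_lA^lB_1e_{-1-l}$, which is (i).

Taking $A=aI$ and $B=I$ gives the identity in (ii), with
\[
D(a)=\ip{x(a)}{e_{-1}}-a\ip{x(a)}{e_0}.
\]
If $v^*D(a)=0$, then $v^*x(a)\in\cV_m$. Since $f\succeq\lambda I$, the function $v^*/(1-az)$ is then a combination, with row vector coefficients, of the functions $1/(1-a_jz)$. For a new pole $a$ this forces $v=0$.

For (iii), the bound $f\preceq\kappa\lambda I$ gives the Bessel inequality $\sum_l\|\ip{y_l}h\|^2\le\kappa\lambda\|h\|^2$ for $h\in\mathcal H$. So $a\mapsto\ip{x(a)}h$ is in the Hardy space $H^2$, with squared norm at most $\kappa\lambda\|h\|^2$, and has finite radial limits almost everywhere. In particular $\int\|D\|_F^2\le4d\kappa\lambda$. If $\{h_j\}$ is an orthonormal basis of $\cV_m$, then
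\[
\ip{x(a)}{x(a)}=\sum_j\ip{x(a)}{h_j}\ip{x(a)}{h_j}^*+D(a)\ip{x^e(a)}{x^e(a)}D(a)^*.
\]
By \eqref{gram}, $(1-|a|^2)\ip{x(a)}{x(a)}$ is the Poisson integral of $F$ at $\bar a$, and likewise for $\{e_t\}$. Multiply the display by $1-|a|^2$ and let $a\to z$ radially. Fatou's theorem gives $f(\bar z)=D(z)f_e(\bar z)D(z)^*$ almost everywhere. Hence $f_e(\bar z)^{-1}=D(z)^*f(\bar z)^{-1}D(z)$, and (iii) follows.
\end{proof}

The remaining lemmas concern an arbitrary stationary series with $\Gamma_0=I$. Its spectral measure may have a singular part. We say that the series is \emph{$\eta$-white} if
\begin{equation}\label{white}
\|\Theta(a)\|\le\omega_\eta(a):=\Bigl(\frac\eta{1-|a|^2}\Bigr)^{1/2}+\frac\eta{1-|a|^2}\qquad\text{for all }a\in\DD.
\end{equation}

\begin{lemma}\label{grid}
Let $\Delta>0$. Suppose that every $a$ with $|a|\le1-\Delta$ is within $(1-|a|)/20$ of a point $b$ such that $\|v^*\Theta(b)\|^2\le\gamma\|v^*x(b)\|^2$ for all $v$. Then the series is $C(\gamma+\Delta)$-white.
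\end{lemma}

\begin{proof}
Put $\eta=\gamma+\Delta$ and $\omega=\omega_\eta$. It suffices to bound $W=\sup_a\|\Theta(a)\|/\omega(a)$ by an absolute constant, because $C\omega_\eta\le\omega_{C^2\eta}$ for $C\ge1$. If $\eta\ge1/2$, this follows from $\|\Theta(a)\|\le1/(1-|a|)$. Assume that $\eta<1/2$. At each point $b$ of the hypothesis, \eqref{gram} gives $\|\Theta(b)\|^2\le\gamma(1+2\|\Theta(b)\|)/(1-|b|^2)$, and so $\|\Theta(b)\|\le2\omega(b)$.

For a unit vector $v$, the function $h(a)=1+2av^*\Theta(a)v$ has positive real part by \eqref{gram}. The Schwarz--Pick lemma gives $|h'/h|\le2/(1-|a|^2)$. If $|a_0|=1-\eta$, then $|h(b)|\le C$ at the associated point $b$. Integrating $h'/h$ from $b$ to $a_0$ and then radially outward gives $|h(a)|\le C\eta/(1-|a|)$ for $|a|\ge1-\eta$. The norm of a matrix is at most twice its numerical radius, so $\|\Theta\|\le C\omega$ on this annulus. In particular $W<\infty$.

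Now let $|a|\le1-\eta$, with associated point $b$. On the disc with center $a$ and radius $(1-|a|)/2$ we have $\omega\le2\omega(a)$. Cauchy's estimate bounds the derivative of $\Theta$ on the segment from $a$ to $b$ by $2W\omega(a)/\{0.45(1-|a|)\}$. Hence $\|\Theta(a)\|\le(4+2W/9)\omega(a)$. It follows that $W\le\max\{C,4+2W/9\}$, and so $W\le C$.
\end{proof}

Let $R(z)=\sum_lR_lz^l$ be a $d\times d$ rational function with no poles on the circle. Its \emph{Hankel rank} is the rank of the block matrix $(R_{i+j+1})_{i,j\ge0}$. This rank is not increased by adding a constant matrix or multiplying by a scalar. Write $\|R\|_2^2=\int\|R\|_F^2$ and $\|R\|_\infty=\max_{|z|=1}\|R(z)\|$.

\begin{lemma}\label{rank}
If $\Phi$ is a filter of order $k$ and $W$ is a constant matrix, then $\Phi^*W\Phi$ has Hankel rank at most $k$. If $Q$ is positive definite on the circle and has Hankel rank at most $k$, then so has $Q^{-1}$.
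\end{lemma}

\begin{proof}
Split the square-integrable $\mathbb C^d$-valued functions into negative and nonnegative frequencies. The Hankel matrix of $R$ is the block $R_{+-}$ of multiplication by $R$. The block $\Phi_{+-}=(-\beta A^{i+j}B)$ has rank at most $k$, and $(\Phi^*)_{+-}=0$. Hence $(\Phi^*W\Phi)_{+-}=(\Phi^*)_{++}W\Phi_{+-}$. For the second claim, $Q_{++}$ is invertible, and $QQ^{-1}=I$ gives $(Q^{-1})_{+-}=-Q_{++}^{-1}Q_{+-}(Q^{-1})_{--}$.
\end{proof}

\begin{lemma}\label{pairing}
If the series is $\eta$-white and $R$ is Hermitian on the circle with Hankel rank at most $k$, then
\[
\Bigl|\int\tr(R\,dF)-\int\tr R\Bigr|\le11\sqrt{k\eta}\,\|R\|_2+8k\eta\,\|R\|_\infty.
\]
\end{lemma}

\begin{proof}
The difference equals $2\,{\rm Re}\,T$, where $T=\sum_{l\ge0}\tr(R_{l+1}\Gamma_{-1-l})$. Let $\alpha$ be the measure on $\DD$ with density $3(1-|a|^2)^2/\pi$, and put
\[
N(a)=\sum_{i,j\ge0}(i+1)(j+1)\bar a^{i+j}R_{i+j+1}.
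\]
We have $\sum_{i+j=l}(i+1)(j+1)=\binom{l+3}3$ and $\int|a|^{2l}d\alpha=\binom{l+3}3^{-1}$. The $R_l$ decay geometrically, so termwise integration gives $T=\int\tr\{N(a)\Theta(a)\}\,d\alpha$. By \eqref{white},
\[
|T|\le\eta^{1/2}I_{1/2}+\eta I_1,\qquad I_\theta=\int\|N(a)\|_*(1-|a|^2)^{-\theta}d\alpha.
\]

For $\theta\in\{1/2,1\}$, let $\mathsf H_\theta$ have blocks $\{(i+1)(j+1)\}^{(\theta-1)/2}R_{i+j+1}$. It has rank at most $k$. A term $\sigma uv^*$ of its singular value decomposition contributes $\sigma\,u(\bar a)v(a)^*$ to $N(a)$, where $u(a)=\sum_i(i+1)^{(3-\theta)/2}a^iu_i$ and $v(a)$ is defined likewise. The beta function satisfies ${\rm B}(x,q)\le\Gamma(q)x^{-q}$ for $q\ge1$. Therefore
\[
\int\|u(a)\|^2(1-|a|^2)^{-\theta}d\alpha=3\sum_i(i+1)^{3-\theta}{\rm B}(i+1,3-\theta)\|u_i\|^2\le3\Gamma(3-\theta)\le4,
\]
and the Cauchy--Schwarz inequality gives $I_\theta\le4\|\mathsf H_\theta\|_*$.

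Since $\mathsf H_1=R_{+-}$, we have $\|\mathsf H_1\|_*\le k\|R\|_\infty$. Since $\sum_{i+j=l}\{(i+1)(j+1)\}^{-1/2}\le\pi$, we also have
\[
\|\mathsf H_{1/2}\|_*^2\le k\|\mathsf H_{1/2}\|_F^2\le\pi k\sum_{l\ge1}\|R_l\|_F^2\le\tfrac\pi2k\|R\|_2^2.
\]
Combining these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{core}
Let the series be $\eta$-white, and let $s$ be a state of order $k$ for which $\Sigma=\Sigma(s)$ is invertible.
\begin{enumerate}
\item[(a)] If $k\eta\le1/2200$, then $-\log\det\Sigma\le Ck^2\eta$.
\item[(b)] If $\int\tr f^{-1}\le Z$, then $-\log\det\Sigma\le760k\eta L+2\sqrt{dZ}\,e^{-L/2}$ for every $L\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a rational truncation.} Let $\beta s$ be the projection of $y$ on $s$, let $\Phi$ be the filter \eqref{filter}, and put $Q=\Phi^*\Sigma^{-1}\Phi$. Then
\begin{equation}\label{twofacts}
\int\tr\{(Q-I)\,dF\}=0,\qquad-\log\det\Sigma\le\int\log\det Q.
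\end{equation}
The second relation holds because $\log|\det\Phi|$ is subharmonic and vanishes at $0$.

Fix $L\ge2$ and let $\tau=1/(4L)$. For $q\ge0$ define
\[
\psi(q)=\frac{q-1}{1+\tau(q-1)}=\frac1\tau\Bigl\{1-\frac1{1-\tau+\tau q}\Bigr\}.
\]
Then $\psi(q)\le q-1$ and $|\psi|\le1/\tau$. We claim that
\begin{equation}\label{scalar}
\psi(q)\ge\min\{\log q,L\}+\tau\psi(q)^2/3.
\end{equation}
Write $\psi=\psi(q)$. If $\psi\ge2L$, then $\psi-L\ge\psi/2\ge\tau\psi^2/2$. If $\psi\le2L=1/(2\tau)$ and $q>0$, then
\begin{align*}
\psi-\log q&=\bigl[(1-\tau)\psi-\log\{1+(1-\tau)\psi\}\bigr]+\bigl[\tau\psi+\log(1-\tau\psi)\bigr]\\
&\ge\frac{(1-\tau)^2}{1+2\tau}\,\tau\psi^2-\tau^2\psi^2\ge\tau\psi^2/3.
\end{align*}
Here we used $x-\log(1+x)\ge x^2/\{2(1+x_+)\}$ for $x>-1$, then $x+\log(1-x)\ge-x^2$ for $x\le1/2$, and finally $\tau\le1/8$. This proves \eqref{scalar}.

Let $R=\psi(Q)$. By Lemma~\ref{rank}, $R$ has Hankel rank at most $k$. Since $R\preceq Q-I$, \eqref{twofacts} gives $\int\tr(R\,dF)\le0$. Lemma~\ref{pairing} then yields
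\[
\int\tr R\le11\sqrt{k\eta}\,\|R\|_2+8k\eta/\tau\le\tau\|R\|_2^2/6+190k\eta/\tau.
\]
Apply \eqref{scalar} to the eigenvalues of $Q$, integrate, and use \eqref{twofacts}. We obtain
\begin{equation}\label{master}
-\log\det\Sigma\le760k\eta L+\int\tr(\log Q-L)_+-\tau\|R\|_2^2/6.
\end{equation}

\emph{Step 2: proof of (b).} We have $(\log q-L)_+\le2e^{-L/2}q^{1/2}$ and $\tr Q^{1/2}\le\{\tr(Qf)\tr f^{-1}\}^{1/2}$. Also $\int\tr(Qf)\le d$. By the Cauchy--Schwarz inequality, the integral in \eqref{master} is at most $2e^{-L/2}\sqrt{dZ}$.

\emph{Step 3: for (a), $Q$ is large only on a small set.} Take $L=C_3k$, where $C_3\ge6$ is chosen below. Let $\Pi$ be the orthogonal projector on the column space of $\beta$. Since $\Sigma=I-\beta\ip ss\beta^*$ and $(I-\Pi)\Phi=I-\Pi$,
\[
Q=I-\Pi+Q_1,\qquad Q_1=\Phi^*\Pi\Sigma^{-1}\Pi\Phi\succeq0.
\]
The matrix $Q_1(z)$ has rank at most $k$ at every $z$, and $\int\tr(Q_1\,dF)=\tr\Pi\le k$.

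Let $E=\{z:\|Q_1(z)\|>8L\}$ and $R'=Q_1(8LI+Q_1)^{-1}$. The function $R'$ has Hankel rank at most $k$ by Lemma~\ref{rank}. It satisfies $0\preceq R'\preceq I$ and $R'\preceq Q_1/(8L)$. For $X=\int\tr R'\ge\|R'\|_2^2$, Lemma~\ref{pairing} gives
\[
X\le k/(8L)+11\sqrt{k\eta X}+8k\eta,
\]
and so $X\le k/(4L)+137k\eta$. Hence $|E|\le2X\le1/4$. On $E$ the largest eigenvalue of $R$ is at least $\psi(1+4L)=2L$, so
\begin{equation}\label{credit}
\tau\|R\|_2^2/6\ge L|E|/6.
\end{equation}

\emph{Step 4: for (a), the tail is absorbed.} Put $g=\log\det\{I+Q_1/(8kL)\}$. Then $g\le1$ outside $E$. Since $Q\preceq8kL\{I+Q_1/(8kL)\}$ and $8kL\le e^{L-1}$, a comparison of eigenvalues gives $\tr(\log Q-L)_+\le(g-1)_+$.

Write $I+Q_1/(8kL)=\Xi^*\Xi$, where $\Xi$ stacks $I$ on top of $(8kL)^{-1/2}\Sigma^{-1/2}\Pi\Phi$. Every $d\times d$ submatrix of $\Xi$ has the form $W_0+zW_1(I-zA)^{-1}B$. Its determinant is
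\[
\det\begin{pmatrix}I-zA&-zB\\W_1&W_0\end{pmatrix}\Big/\det(I-zA),
\]
and the numerator has degree at most $k$. By the Cauchy--Binet formula, $e^g|\det(I-zA)|^2$ is a trigonometric polynomial of degree at most $k$. So $g$ is a constant plus at most $4k$ terms $\pm\log|z-\zeta|$.

We use the standard fact that the mean oscillation of $\log|z-\zeta|$ over any arc is bounded by an absolute constant. Indeed, its conjugate function is bounded by $\pi/2$, and conjugation maps $L^\infty$ boundedly into BMO \citep[Chapter VI]{Gar}. Thus $\int_J|g-g_J|\le C_4k|J|$ for every arc $J$, where $g_J$ is the mean of $g$ on $J$ and $C_4$ does not depend on $C_3$.

Consider the maximal dyadic arcs $J$ with $|E\cap J|>|J|/4$. They are disjoint, cover $E$ up to a null set, and have total measure at most $4|E|$. Since $|E|\le1/4$, each has a parent arc, and maximality gives $|E\cap J|\le|J|/2$. So $g\le1$ on half of $J$, which implies $g_J\le1+2C_4k$ and $\int_J(g-1)_+\le3C_4k|J|$. Summing gives $\int(g-1)_+\le12C_4k|E|$. Take $C_3=\max\{6,72C_4\}$. By \eqref{credit}, the last two terms of \eqref{master} have a nonpositive sum, and (a) follows.
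\end{proof}

\subsection{Proof}

Let $\{e_t\}$ be the series of Lemma~\ref{closure}. At a pole $b\in\cA$ that has not been selected, part (ii) shows that the orthogonalized candidates are exactly the variables $v^*x^e(b)$. By \eqref{score}, $\|\ip{v^*x^e(b)}{e_0}\|^2\le\gamma_m\|v^*x^e(b)\|^2$ for all $v$. Since $m<K$, every disc in Assumption~\ref{A2} contains such a pole. By Lemma~\ref{grid}, $\{e_t\}$ is $\eta$-white with $\eta=C(\gamma_m+\Delta)$.

Let $s$ be a state of order $k$. By part (i), $s^\perp$ is a state of $\{e_t\}$ of order $k$. The residual covariance of $e_0$ on $s^\perp$ is $\Sigma_m^{-1/2}\Sigma(\cV_m,s)\Sigma_m^{-1/2}$, which is invertible. Lemma~\ref{core} therefore bounds $G_m(k)$. If $k\eta\le1/2200$, it gives $G_m(k)\le Ck^2\eta$. Otherwise $k\le2200k^2\eta$. This proves (a). For (b), apply Lemma~\ref{core}(b) with $Z=4d\kappa$ and $L=2\log(4d\sqrt\kappa/\epsilon)$.\qed

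\section{Proof of Theorem \ref{T2}}

Let $g_m=\log\det\Sigma_m-\ell_k$, so that $g_m\le G_m(k)$. Within each part below, $C\ge1$ is a fixed constant supplied by Theorem~\ref{T1}.

For (a), put $u_m=1-R_m^2$ and $u_*=1-R_*^2(k)$. Then
\[
1-u_*/u_m=1-e^{-g_m}\le\min\{G_m(k),1\}\le Ck^2(\gamma_m+\Delta).
\]
By \eqref{update} and $u_m\le1$,
\[
u_{m+1}-u_*-Ck^2\Delta\le\Bigl(1-\frac1{2Ck^2}\Bigr)(u_m-u_*-Ck^2\Delta).
\]
Iterating from $u_0-u_*=R_*^2(k)$ proves (a).

For (b), Theorem~\ref{T1}(b) with $\epsilon/2$ gives $\tilde g_m:=g_m-\epsilon/2-CkL\Delta\le CkL\gamma_m$. By \eqref{update}, $g_{m+1}\le g_m-\gamma_m/2$, and so $\tilde g_{m+1}\le\{1-1/(2CkL)\}\tilde g_m$. Since $\Sigma(s)\succeq\lambda I$ and $\Gamma_0\preceq\kappa\lambda I$, we have $g_0\le d\log\kappa$. Hence $\tilde g_m\le e^{-L}d\log\kappa\le\epsilon/2$ once $m\ge2CkL^2$.\qed

\section{Proof of Theorem \ref{T3}}

Let $u_t$ be defined as in \eqref{augment} with $\varepsilon_t$ in place of $y_t$. Put $\Lambda=\diag(\Omega^{-1/2},I_2)$ and $\zeta_t=\Lambda u_t$. Note that $d\le n\le M$.

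\emph{Step 1: the innovations are nearly white in the sample.} Define
\[
\widetilde\Gamma=\frac1n\sum_t\zeta_t\zeta_t',\qquad\widetilde\Theta(a)=\frac1n\sum_{i<t}a^{t-i-1}\zeta_i\zeta_t'.
\]
We claim that, for $x=C(d+\log n)$ and with probability at least $1-1/n$,
\begin{equation}\label{event}
cI\preceq\widetilde\Gamma\preceq CI,\qquad\|\widetilde\Theta(a)\|\le C\omega_{x/n}(a)\quad\text{for all }a\in\DD.
\end{equation}
We use the Hanson--Wright inequality \citep{RV}. For a standard normal vector $g$ and a complex matrix $T$, it gives $|g'Tg-\tr T|\le C(\|T\|_F\sqrt x+\|T\|x)$ with probability at least $1-4e^{-x}$.

Fix $a$ and real unit vectors $v_1,v_2\in\mathbb R^d$. The bilinear form of the leading $d\times d$ block of $\widetilde\Theta(a)$ is such a quadratic form, with matrix $T_0\otimes v_1v_2'$, where $(T_0)_{it}=n^{-1}e^{-(i+t)/n}a^{t-i-1}1_{\{i<t\}}$. Its trace is zero, and
\[
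\|T_0\|_F^2\le\frac1{n(1-|a|^2)},\qquad\|T_0\|\le\frac1{n(1-|a|)}.
\]
The blocks that pair an innovation with an indicator give centered Gaussian variables with variance at most $1/\{n(1-|a|^2)\}$. The remaining block has norm at most $|a|^{n-1}\le1/\{n(1-|a|)\}$. Similarly, the bilinear forms of $\widetilde\Gamma$ are within $C\sqrt{x/n}$ of their means, and $E\widetilde\Gamma$ is diagonal with entries in $[e^{-2},1]$.

Take a union bound over $1/4$-nets of the unit sphere, each of size at most $9^d$, and over a square lattice of poles with spacing $n^{-3}$. Every $a\in\DD$ is within $2n^{-3}$ of a lattice point of no larger modulus. The derivative of $\widetilde\Theta$ has norm at most $n^2\|\widetilde\Gamma\|$, and $\omega_{x/n}\ge n^{-1/2}$. This proves \eqref{event}. We work on this event from now on.

\emph{Step 2: an exact filter.} By \eqref{event}, Assumption~\ref{A3} and the recursion $s_{t+1}=(A+B\beta)s_t+B\varepsilon_t$, all $y_t$ and $s_t$, including $s_{n+1}$, have norm at most $M^C$. Let $\widetilde B=(B,\ s_1/\sqrt n,\ -s_{n+1}/\sqrt n)$, and let $\widetilde\beta$ be $\beta$ with two zero rows appended. The recursion with matrices $(A,\widetilde B)$ and input $e^{t/n}w_t$ has state $s_t$ for $1\le t\le n$ and state zero at all other times. Hence $u(z)=\Phi_0(z)w(z)$, where, with $z_n=e^{-1/n}z$,
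\[
\Phi_0(z)=I-z_n\widetilde\beta(I-z_nA)^{-1}\widetilde B,\qquad
\Phi_0(z)^{-1}=I+z_n\widetilde\beta\{I-z_n(A+B\beta)\}^{-1}\widetilde B.
\]
By Assumption~\ref{A3}, both are filters of order $k$ and are bounded by $M^C$.

\emph{Step 3: a uniform bound on overfitting.} Hold the data fixed. Let $\{w_t^\circ\}$ be a stationary series with spectral density $\widehat f$, and let $\{u_t^\circ\}$ be its image under $\Phi_0$. The latter has spectral density $n^{-1}u(z)u(z)^*+\rho\Phi_0\Phi_0^*$. Let $S$ be its covariance matrix. Choose $C_1$ so that $\rho\|\Lambda\Phi_0\|_\infty^2\le1/n$. The ridge then adds at most $1/n$ to the norm of each autocovariance of $\{\Lambda u_t^\circ\}$. By \eqref{event},
\begin{equation}\label{Sbound}
cI\preceq\Lambda S\Lambda\preceq CI,
\end{equation}
and $\{S^{-1/2}u_t^\circ\}$ is $\eta$-white with $\eta=C(d+\log n)/n$. Its spectral density is at least $M^{-C}I$. Apply Lemma~\ref{core}(b) with $L=C\log M$. If $C_2$ is large enough, the residual covariance $S_1$ of $u_0^\circ$ on any state of $\{u_t^\circ\}$ of any order $q\ge1$ satisfies
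\begin{equation}\label{overfit}
\log\det S-\log\det S_1\le\nu q.
\end{equation}

\emph{Step 4: conclusion.} The density $\widehat f$ satisfies Assumption~\ref{A1} with $\kappa\le M^C$, and its benchmark satisfies $\ell_k\le\log\det S$ by Step 2. Theorem~\ref{T2}(b) with $\epsilon=1/n$ gives an $m_0\le Ck(\log M)^2\le n$ such that, for $C_2$ large enough,
\begin{equation}\label{opt}
\log\det\widehat\Sigma_{m_0}\le\log\det S+\nu k.
\end{equation}
The product $\widehat\Phi\Phi_0^{-1}$ is a filter of order $\widehat m+k$, with a block triangular state matrix. So the GSFR residual of $w_0^\circ$ is $u_0^\circ+h$, where $h$ is a linear function of a state of $\{u_t^\circ\}$ of that order. Let $h_1$ be the projection of $u_0^\circ$ on this state, let $S_1$ be the residual covariance, and put $W=\ip{h+h_1}{h+h_1}$. By orthogonality, $\widehat\Sigma_{\widehat m}=S_1+W$. Combining \eqref{size}, \eqref{overfit} and \eqref{opt} gives
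\[
\log\det(I+S_1^{-1}W)+\nu\widehat m\le\delta_n:=2\nu(m_0+k).
\]
Both terms on the left are nonnegative, so $\widehat m\le2(m_0+k)$.

The condition on $n$ ensures that $\delta_n\le1$. Hence $\tr(S^{-1}W)\le\tr(S_1^{-1}W)\le e^{\delta_n}-1\le2\delta_n$. By \eqref{overfit},
\[
\tr(S^{-1}\ip{h_1}{h_1})\le\log\det S-\log\det S_1\le\nu(\widehat m+k)\le2\delta_n.
\]
Therefore $\tr(S^{-1}\ip hh)\le8\delta_n$. Finally,
\[
\ip hh=\int(\widehat\Phi-\Phi_0)\widehat f(\widehat\Phi-\Phi_0)^*\succeq\frac1n\sum_t(\widehat u_t-u_t)(\widehat u_t-u_t)^*.
\]
For $1\le t\le n$, the first $d$ entries of $\widehat u_t-u_t$ are $e^{-t/n}(\beta s_t-\widehat y_t)$. The error bound now follows from \eqref{Sbound}.\qed

\section{Proof of Theorem \ref{T4}}

Let $j,q\ge1$ be integers, and put $N=j^2$ and $P=qN$. Consider $y_t=\varphi y_{t-P}+\varepsilon_t$ with $0<\varphi<1$, scaled to have variance one. Here $\Theta(a)=\varphi a^{P-1}/(1-\varphi a^P)$, and \eqref{gram} gives
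\[
\mu_0^2(x(a))=\frac{(1-|a|^2)\varphi^2|a|^{2P-2}}{1-\varphi^2|a|^{2P}}\le\frac{|a|^{2P-2}}{\sum_{l<P}|a|^{2l}}\le\frac1{qj^2}.
\]

We next construct a good predictor. Let $\chi$ be the polynomial of degree $j-1$ with
\[
\chi(\cos\theta)=\frac{\sin^2(j\theta/2)}{j^2\sin^2(\theta/2)}.
\]
Then $\chi(1)=1$, and $0\le\chi(x)\le\min[1,\,2/\{j^2(1-x)\}]$ on $[-1,1)$. By the extremal property of Chebyshev polynomials, $|\chi|\le6^j$ on $[-1,3]$. Define
\[
b_l=e^{-l/N}\chi\Bigl(1-2\sin\frac{\pi(N-1-l)}{2N}\Bigr),\qquad
\xi=\sum_{l\ge0}(b_l-b_{l+N})\,y_{-q(l+1)}.
\]
The sequence $b_l$ is a combination of $2j-1$ decaying geometric sequences. Thus the transfer function of $\xi$ is a combination of $2j-1$ functions $z^q/(1-az^q)$ with $a\in\DD$, and $\xi$ is a linear function of a state of order $2jq$. Moreover, $b_{N-1}\ge e^{-1}$. Since $\sin\{\pi i/(2N)\}\ge i/N$, we have $|b_{N-1-i}|\le1/i$ for $1\le i<N$.

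In the limiting case $\varphi=1$, the series has period $P$ and is uncorrelated within a period. The sum then telescopes to $\xi=\sum_{l<N}b_ly_{-q(l+1)}$. Hence $\ip\xi y=b_{N-1}\ge e^{-1}$ and $\|\xi\|^2\le1+\pi^2/6$.

For $\varphi<1$, the autocovariance at lag $ql$ differs from its limit by at most $l(1-\varphi)$. Also $\sum_l(l+1)|b_l-b_{l+N}|\le CN^26^j$. So for $1-\varphi=e^{-Cj}$ with $C$ large, we still have $\ip\xi y\ge0.3$ and $\|\xi\|^2\le3$. This gives $G_0(2jq)\ge0.03$. The dynamic range of the spectrum is $\{(1+\varphi)/(1-\varphi)\}^2\le e^{C_5j}$ for an absolute constant $C_5$.

Finally, take $j=\min\{\lfloor k/2\rfloor,\lfloor(\log\kappa)/C_5\rfloor\}$ and $q=\lfloor k/(2j)\rfloor$. Then $2jq\le k$ and $qj^2\ge kj/4\ge ck\min\{k,\log\kappa\}$.\qed

\section{Proof of Theorem \ref{T5}}

In Example~\ref{ex1}, $f=|1-\frac12z^2/(1-b^2z^2)|^{-2}$, so $9/25\le f\le9$. Also $e^{\ell_2}=1$. The bound for GSFR is Theorem~\ref{T2}(a) with $k=2$ and $\Delta=0$.

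For OGA, let $\delta(z,a)=|z-a|/|1-\bar az|$ be the pseudohyperbolic metric. We first show that the selected poles are separated. With $r$ the current residual, $h(z)=\ip{x(z)}r$ is analytic and vanishes at the poles already selected. It is not identically zero while the residual variance exceeds one, which the lower bound below guarantees inductively.

Let $a$ be the next pole. If $\delta(z,a)\le1/2$, then $1-|z|^2\ge(1-|a|^2)/3$, and so $\|x(z)\|^2\le75\|x(a)\|^2$. The selection rule gives $|h(z)|\le\sqrt{150}\,|h(a)|\le13|h(a)|$. By Schwarz's lemma, $|h(z)-h(a)|\le28\,\delta(z,a)|h(a)|$ on this disc. Hence every zero of $h$ is at $\delta$-distance at least $1/28$ from $a$.

The selected poles $a_1,\dots,a_m$ are therefore $1/28$-separated. By comparing areas, at most $C2^i$ of them satisfy $2^{-i-1}<1-|a_j|\le2^{-i}$. It follows that
\begin{equation}\label{mass}
\sum_{j\le m}(1-|a_j|)\le C\log(2m).
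\end{equation}
At most one pole has $|a_j|<1/56$, and it is at $\delta$-distance at least $b/(1+b^2)$ from one of $\pm b$. Every other pole is at $\delta$-distance at least $1/56-b$ from both. Thus there is a $b_0\in\{b,-b\}$ with $\delta(a_j,b_0)\ge1/130$ for all $j$. For this $b_0$,
\[
-\log\delta(a_j,b_0)\le C\{1-\delta(a_j,b_0)^2\}\le C(1-|a_j|),
\]
and \eqref{mass} gives $\prod_j\delta(a_j,b_0)\ge(2m)^{-C}$.

Write $\phi_a(z)=1/(1-az)$ and $g=(\phi_b-\phi_{-b})/(4b)$. The innovation is orthogonal to the past and $f\ge9/25$. So $\Sigma_m^{\rm OGA}-1$ is at least $9/25$ times the squared $H^2$-distance from $g$ to the span of the $\phi_{a_j}$. Let $\mathcal B$ be the Blaschke product with zeros $\bar a_1,\dots,\bar a_m$ and $-b_0$. It has norm one, and its inner product with $\phi_a$ is $\mathcal B(\bar a)$. It is therefore orthogonal to that span, and the distance is at least
\[
\frac{|\mathcal B(b_0)|}{4b}=\frac1{2(1+b^2)}\prod_{j\le m}\delta(a_j,b_0)\ge(2m)^{-C}.
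\]
This proves the bound for OGA.\qed

\end{document}
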